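\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}

\allowdisplaybreaks
\begin{document}

\title{Correlation matrices compatible with Lancaster bivariate distributions of large shape or mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when $m$ random variables can have a prescribed correlation matrix $(\rho_{ij})$ while every pair follows a Lancaster bivariate gamma, Poisson, negative binomial or gamma-negative binomial distribution. Positive semidefiniteness and a H\"older inequality on triples are necessary. We prove that they are also sufficient after the correlations are shrunk by any fixed factor less than one, provided that the common shape (or Poisson size) parameter $n$ is at least a constant times $\log m$ and the means are comparable to $n$. The order $\log m$ is optimal. For gamma margins, the condition on triples is the triangle inequality for $\arccos\sqrt{\rho_{ij}}$.
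\end{abstract}

\section{Introduction}

Suppose that $m$ hypotheses are tested with statistics $\zeta_1,\ldots,\zeta_m$, and that a hypothesis is rejected when its p-value is at most $\alpha$. The false discovery proportion is the number $V_m(\alpha)$ of false rejections divided by the number $R_m(\alpha)$ of rejections (or zero if there are none), and its mean is the false discovery rate \cite{BH}. The variances of both counts depend only on the distributions of the pairs $(\zeta_i,\zeta_j)$. Dependence is therefore often modeled by choosing a correlation matrix $\bR=(\rho_{ij})$ and a family of bivariate distributions indexed by the correlation; see, e.g., \cite{SL}. In particular, if
\begin{equation}
m^{-2}\sum\nolimits_{i,j=1}^m|\rho_{ij}|=O(m^{-\delta})\quad\text{for some }\delta>0, \label{eqWeak}
\end{equation}
then both counts obey a strong law of large numbers when the pairs are Gaussian \cite{CD}. Chen \cite{Chen} proved the same when the pairs follow a Lancaster bivariate gamma (with shape at most one), Poisson, negative binomial or gamma-negative binomial distribution.

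Such a model prescribes $\binom m2$ bivariate distributions, and it is vacuous unless they are the margins of one joint distribution. In the Gaussian case this happens exactly when $\bR$ is positive semidefinite. For the other four families, the available answers come from particular constructions: diagonals of Wishart matrices \cite{KP}, gamma and negative binomial distributions defined through determinants \cite{VJ}, and Poisson vectors built from common shocks \cite{Teicher}. The same issue arises for gamma-correlated random fields, whose standard examples are chi-square fields \cite{LRT}. The general marginal problem has a duality criterion \cite{Kellerer}, but it ranges over all test functions. We know of no earlier description of the possible matrices $\bR$. Here we obtain one, up to an arbitrarily small shrinkage, when the shape or mean is at least of order $\log m$.

We first fix the distributions. Let $m\ge3$, and let $n>0$ be a real number, called the \emph{size}. Each $\zeta_i$ has mean $n\mu_i$ and variance $n\sigma_i^2$, and is of one of the following types:
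\begin{itemize}
\item gamma with shape $n$, for which $\sigma_i^2=\mu_i^2$ and we set $\tau_i(t)=t$;
\item Poisson, for which $\sigma_i^2=\mu_i$ and we set $\tau_i(t)=e^t-1$;
\item negative binomial with shape $n$, for which $\sigma_i^2=\mu_i(1+\mu_i)$ and we set $\tau_i(t)=e^t-1$.
\end{itemize}
Either all margins are Poisson, and then $\nu=0$ and $g(w)=w$, or none is, and then $\nu=1$ and $g(w)=-\log(1-w)$. Put
\[
\psi_i=g(\mu_i\tau_i),\qquad a_i=\frac{\sigma_i\tau_i}{1-\nu\mu_i\tau_i},\qquad \ell_i=\frac{\mu_i}{\sigma_i},\qquad \bar\rho_{ij}=\min\Big\{\frac{\ell_i}{\ell_j},\frac{\ell_j}{\ell_i}\Big\}.
\]
Let $L_{i,k}$ be the orthonormal polynomials of $\zeta_i$, with positive leading coefficients. For $0\le\rho\le\bar\rho_{ij}$, the \emph{Lancaster distribution with correlation $\rho$} is the distribution with these margins for which $\E[L_{i,k}(\zeta_i)L_{j,l}(\zeta_j)]=\rho^k1\{k=l\}$; see \cite{Kibble,Koudou,Letac}. Its cumulant generating function is $n\Lambda^\rho_{ij}$, where $\Lambda^\rho_{ij}:\mathbb R^2\to(-\infty,\infty]$ does not depend on $n$ and, near the origin,
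\begin{equation}
\Lambda^\rho_{ij}(s,t)=\psi_i(s)+\psi_j(t)+g\big(\rho\,a_i(s)a_j(t)\big). \label{eqCgf}
\end{equation}
Formula (\ref{eqCond}) below gives it on the whole plane. Thus $n$ plays the role of a sample size, and $2n$ is the number of degrees of freedom for chi-square statistics.

Call $\bR$ \emph{admissible} if it is symmetric with unit diagonal and $0\le\rho_{ij}\le\bar\rho_{ij}$ for $i\ne j$. Call it \emph{attainable at size $n$} if there is a random vector in which each pair $(\zeta_i,\zeta_j)$ has exactly the Lancaster distribution of size $n$ with correlation $\rho_{ij}$. Write $\Lambda_{ij}=\Lambda_{ij}^{\rho_{ij}}$ and consider two conditions.
\begin{description}
\item[C1)] $\bR$ is positive semidefinite.
\item[C2)] For all distinct $i,j,k$, all real $s,t,w$ and all $p\in(0,1)$,
\begin{equation}
\Lambda_{ij}\big(ps,(1-p)t\big)\le p\,\Lambda_{ik}\big(s,(1-p)w\big)+(1-p)\,\Lambda_{jk}(t,-pw). \label{eqT}
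\end{equation}
\end{description}
Neither condition involves $n$, and C2 involves only three coordinates at a time.

\begin{theorem}
\label{ThmMain}Let $K\ge1$ and $0<\varepsilon<1$. Suppose that the margins are as above, with $K^{-1}\le\mu_i\le K$ for all $i$. For admissible $\bR$, set $\bR_\varepsilon=(1-\varepsilon)\bR+\varepsilon\mathbf I$.
\begin{enumerate}
\item If $\bR$ is attainable at some size, then C1 and C2 hold.
\item There is a constant $C_0$, depending only on $K$ and $\varepsilon$, such that, if $\bR$ satisfies C1 and C2, then $\bR_\varepsilon$ is attainable at every real size $n\ge C_0\log m$.
\item If all margins are gamma, then C2 is equivalent to
\begin{equation}
\arccos\sqrt{\rho_{ij}}\le\arccos\sqrt{\rho_{ik}}+\arccos\sqrt{\rho_{jk}}\quad\text{for all distinct }i,j,k. \label{eqTri}
\end{equation}
\item Suppose that the margins are identical, of any of the three types. There is a constant $c>0$, depending only on $K$ and $\varepsilon$, such that for all large $m$ some admissible $\bR$ satisfies C1 and C2 while $\bR_\varepsilon$ is not attainable at any size $n\le c\log m$.
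\end{enumerate}
\end{theorem}

A first implication is a passage from three variables to any number. If $\bR$ is positive semidefinite and each $3\times3$ principal submatrix is attainable at some size, then $\bR_\varepsilon$ is attainable for $n\ge C_0\log m$. The number of tests may thus be exponential in the size, and the statistics may have different means, as they do under alternatives. Since $\rho$ is the maximal correlation of a Lancaster pair \cite{Lancaster}, two rejection indicators have covariance at most $\rho/4$ in absolute value, at every size. So under (\ref{eqWeak}) the variances of $m^{-1}R_m(\alpha)$ and $m^{-1}V_m(\alpha)$ are $O(m^{-\delta})$ for all vectors supplied by the theorem.

A second implication is that pairwise Lancaster dependence reaches far beyond the Wishart and common-shock constructions. For gamma margins, or identical Poisson margins, C2 holds whenever all off-diagonal entries lie in $[0,1/2]$. This follows from (\ref{eqTri}) in the gamma case. In the Poisson case each triple is attained with one shock for each pair and one for each variable. For example, let $m\ge5$, and let $\zeta_1$ have correlation $\rho$ with each of $m-1$ pairwise independent statistics. A Wishart diagonal requires $\rho\le1/(m-1)$, because the underlying Gaussian correlations are $\pm\sqrt\rho$. So does a common-shock model, because no shock can be shared by two independent statistics. \autoref{ThmMain} allows $\rho=(1-\varepsilon)/\sqrt{m-1}$ for $n\ge C_0\log m$, which is the Gaussian range up to $\varepsilon$. On the other hand, the positive definite matrix with $\rho_{12}=\rho_{13}=0.6$ and $\rho_{23}=0$ violates (\ref{eqTri}), so it is not attainable with gamma margins of any shape.

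\begin{remark}
The shrinkage cannot be removed in general. Take six identical Poisson margins with $\rho_{jk}=0$ for distinct $j,k\ge2$. Choose $\rho_{1j}\in(0,1/2)$ such that $\sum_{j\ge2}\rho_{1j}^2=1$ and $1,\rho_{12},\ldots,\rho_{16}$ are rationally independent. Then C1 and C2 hold. If $\bR$ were attained, $\zeta_1-\sum_{j\ge2}\rho_{1j}\zeta_j$ would be constant, and so would the integer vector itself. Also, by part 4, C1 and C2 do not suffice when $n$ is fixed and $m\to\infty$. We do not characterize attainability in that regime.
\end{remark}

The main assertion is part 2. We match the tails of the bivariate distributions exactly using C2, approximate their centers with exponentially small relative error using C1, and then remove the remaining error. The idea that inequalities between Laplace transforms can yield exact statements about large convolution powers appears, for stochastic domination, in \cite{AN}. The passage from triples to all coordinates in Lemma \ref{LemHelly} is the argument used for row-convex constraints in \cite{vBD}. The kernels in Section \ref{SecCenter} are related to signed compound Poisson approximations \cite{Presman}.

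\section{Proof of \autoref{ThmMain}}

Set $\lambda=\sqrt{1-\varepsilon}$, so that $\bR_\varepsilon$ has off-diagonal entries $\lambda^2\rho_{ij}$. The letters $c$ and $C$ stand for positive constants that depend only on $K$ and $\varepsilon$ and may change from line to line. ``Large $n$'' means $n\ge C_0\log m$, where $C_0$ is chosen after all other constants. In particular, $m^2n^2e^{-cn}$ is as small as we wish for large $n$. We write $\phi(u)=\min\{u^2,|u|\}$ and $\phi(u,v)=\phi(|u|\vee|v|)$.

We use the following theorem of Walkup \cite{Walkup}: if $(w_k)$ and $(w'_k)$ are nonnegative log-concave sequences without internal zeros, then so is $y\mapsto\sum_k\binom ykw_kw'_{y-k}$. In that case $\sum_kw_ky^k/k!$ is log-concave on $(0,\infty)$ too, since it is the limit of $\sum_k\binom{\lfloor Ly\rfloor}{k}w_kL^{-k}$ as $L\to\infty$.

Section \ref{SecNec} proves parts 1, 3 and 4. The remaining subsections prove part 2.

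\subsection{Necessity, the gamma case and the lower bound}
\label{SecNec}

\emph{Part 1.} C1 is clear, and (\ref{eqT}) is H\"older's inequality for the expectation of
\[
e^{ps\zeta_i+(1-p)t\zeta_j}=\big(e^{s\zeta_i+(1-p)w\zeta_k}\big)^p\big(e^{t\zeta_j-pw\zeta_k}\big)^{1-p}.
\]

\emph{Part 3.} By scaling, let all $\mu_i=1$. Put $\vartheta_{ij}=\arccos\sqrt{\rho_{ij}}\in[0,\pi/2]$. If $G$ is a standard Gaussian vector and $e,e'$ are unit vectors at angle $\vartheta$, then $(\langle G,e\rangle^2/2,\langle G,e'\rangle^2/2)$ has the Lancaster distribution of size $1/2$ with correlation $\cos^2\vartheta$. Under (\ref{eqTri}), each triple of angles is realized by unit vectors in $\mathbb R^3$, and part 1 gives C2.

For the converse, let $s,w>0$. The same representation shows that $\Lambda_{ij}(s,-w)<\infty$ if and only if $H(s,w,\vartheta_{ij})<1$, where
\[
H(s,w,\vartheta)=\tfrac12\Big(s-w+\sqrt{(s-w)^2+4sw\sin^2\vartheta}\Big)
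\]
is the largest eigenvalue of the $2\times2$ matrix $see^\top-we'e'^\top$. It is strictly increasing in $\vartheta\in[0,\pi/2]$.

If (\ref{eqTri}) fails, choose $\vartheta>\vartheta_{ik}$ and $\vartheta'>\vartheta_{jk}$ with $\vartheta+\vartheta'<\vartheta_{ij}$. Place unit vectors $e_1,e_2,e_3$ in the plane at angles $\varphi,\varphi+\vartheta,\varphi+\vartheta+\vartheta'\in(0,\pi/2)$ from a unit vector $e_0$. For $l=1,2$, the vector $e_0$ is a positive multiple of $e_l$ minus a positive multiple of $e_{l+1}$. All the inner products with $e_0$ are positive, so there are $s,t,w_1,w_2>0$ such that
\[
M_1=se_1e_1^\top-w_1e_2e_2^\top\quad\text{and}\quad M_2=w_2e_2e_2^\top-te_3e_3^\top
\]
both fix $e_0$. With $p=w_2/(w_1+w_2)$, so does $pM_1+(1-p)M_2=pse_1e_1^\top-(1-p)te_3e_3^\top$. Each of the three matrices has only one positive eigenvalue, which must be $1$. By the monotonicity of $H$, both $\Lambda_{ik}(s,-w_1)$ and $\Lambda_{jk}(-t,w_2)$ are finite, while $\Lambda_{ij}(ps,-(1-p)t)=\infty$. This violates (\ref{eqT}).

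\emph{Part 4.} Let $k$ be the largest integer with $(5^k+2k)^2\le m$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^k$ that contains the signed basis vectors $\pm b_l$ and has at most $5^k+2k$ points. Assign some $e_i\in\mathcal N$ to each $i$, using each point at least $|\mathcal N|$ times, and set
\[
\rho_{ij}=(3+\langle e_i,e_j\rangle)/8\in[1/4,1/2]\quad\text{for }i\ne j.
\]
C1 holds. The correlations of any triple can be written as $\lambda_1\lambda_2,\lambda_1\lambda_3,\lambda_2\lambda_3$ with $\lambda_l\in(0,1]$. The triple is attained by variables that are conditionally independent given a fourth, with which they form Lancaster pairs with correlations $\lambda_l$. So C2 holds.

Suppose that $\bR_\varepsilon$ is attained at size $n$. For $e\in\mathcal N$, let $Y(e)$ be the average of $|\mathcal N|$ of the standardized variables $\zeta_i$ with $e_i=e$. Then $Y(e)\ge-\ell_1\sqrt n$ and
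\[
\E[Y(e)Y(e')]=\frac{1-\varepsilon}8\big(3+\langle e,e'\rangle\big)+\frac{1+\varepsilon}{2|\mathcal N|}1\{e=e'\}.
\]
Let $X_0=(Y(b_1)+Y(-b_1))/2$, let $X\in\mathbb R^k$ have coordinates $(Y(b_l)-Y(-b_l))/2$, and let $Y'(e)=Y(e)-X_0-\langle X,e\rangle$. The display gives $\E X_0^2\le1$ and $\E|X|^2\ge(1-\varepsilon)k/8$. Its first term contributes nothing to $\E Y'(e)^2$, which is thus at most $9/|\mathcal N|$. Some $e\in\mathcal N$ has $\langle X,e\rangle\le-|X|/2$, so
\[
|X|/2\le\ell_1\sqrt n+|X_0|+\max\nolimits_e|Y'(e)|.
\]
Taking $L^2$ norms gives $\sqrt{(1-\varepsilon)k/32}\le\ell_1\sqrt n+4$. Hence $n>c\log m$ for large $m$.

\subsection{Conditional distributions and rate functions}

Fix $i,j$, possibly equal, and $\rho\in[0,\bar\rho_{ij}]$. Put
\[
\beta=\frac{\rho\sigma_j}{\sigma_i},\qquad d=\mu_j-\beta\mu_i,\qquad D=\tau_j''(0)+\nu d,\qquad q=\frac{\beta\tau_j}{1-\nu d\tau_j}.
\]
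The definition of $\bar\rho_{ij}$ gives
\begin{equation}
d\ge(1-\rho/\bar\rho_{ij})\mu_j,\qquad\text{and}\qquad\beta\le(\rho/\bar\rho_{ij})D\ \text{ if $\zeta_i$ is discrete}. \label{eqReg}
\end{equation}
Let $A=g(d\tau_j)$, with $A=\infty$ where $\nu d\tau_j\ge1$. Let $B=q$ if $\zeta_i$ is gamma, and $B=\log(1+q)$ otherwise. Substitution in (\ref{eqCgf}) shows that
\begin{equation}
\Lambda^\rho_{ij}(s,t)=A(t)+\psi_i\big(s+B(t)\big). \label{eqCond}
\end{equation}
Consequently, given $\zeta_i=nx$, the variable $\zeta_j$ has cumulant generating function $n(A+xB)$, and (\ref{eqCond}) holds on the whole plane. Explicitly, $\zeta_j$ is conditionally distributed as a sum
\begin{equation}
W_0+W_1+\cdots+W_N \label{eqSum}
\end{equation}
with independent ingredients. Here $W_0$ has the type and size of $\zeta_j$ and mean $nd$. The count $N$ is Poisson with mean $nx\beta/D$ if $\zeta_i$ is gamma, and binomial with parameters $(nx,\beta/D)$ otherwise. For $l\ge1$, the variable $W_l$ is $1$, or $1$ plus a geometric variable with mean $d$, or exponential with mean $d$, according as $\zeta_j$ is Poisson, negative binomial or gamma. (The case $D=0$ occurs only for gamma margins with $\rho=1$, where $\zeta_j=\beta\zeta_i$.)

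From now on we record a value $\zeta_i=nx$ by $u=(x-\mu_i)/\sigma_i\ge-\ell_i$, and a value $\zeta_j=ny$ by $v=(y-\mu_j)/\sigma_j$. Densities, and the symbols $du$ and $dv$, always refer to counting or Lebesgue measure \emph{in the original variables} $\zeta_i$ and $\zeta_j$. The state spaces of these variables are $\{0,1,\ldots\}$ or $(0,\infty)$. The marginal, joint and conditional densities are $f_i(u)$, $f^\rho_{ij}(u,v)$ and $f^\rho_{ij}(v|u)$. For real $u\ge-\ell_i$ and real $v$, define the rate functions
\begin{gather*}
I_i(u)=\sup_s\{sx-\psi_i(s)\},\qquad I^\rho_{ij}(u,v)=\sup_{s,t}\{sx+ty-\Lambda^\rho_{ij}(s,t)\},\\
J^\rho_{ij}(v|u)=\sup_t\{ty-A(t)-xB(t)\}.
\end{gather*}
They are nonnegative, convex and lower semicontinuous. Moreover $J^\rho_{ij}(v|u)=0$ exactly when $v=\rho u$, and $J^0_{ij}(v|u)=I_j(v)$. By (\ref{eqCond}),
\[
I^\rho_{ij}(u,v)=I_i(u)+J^\rho_{ij}(v|u).
\]

\begin{lemma}
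\label{LemRate}Statement (a) holds for all $\rho\in[0,\bar\rho_{ij}]$. In (b)--(e), assume $\rho\le\lambda\bar\rho_{ij}$ and $n\ge1$, and write $J=J^\rho_{ij}(v|u)$ and $b=\ell_j+\rho u$.
\begin{enumerate}
\item[(a)] $J^{\lambda\rho}_{ij}(\lambda v|u)\le\lambda J^\rho_{ij}(v|u)$.
\item[(b)] $c\le b/(1+\rho|u|)\le C$ and $J\ge c\,b\,\phi((v-\rho u)/b)$. There is a constant $c_0>0$ such that $J\le C(v-\rho u)^2/b$ whenever $|v-\rho u|\le c_0b$.
\item[(c)] $J\le I_j(v)+C(b+|v|)$. If $v\le0$, then also $I_j(v)\le J+C$.
\item[(d)] On the state space,
\[
\frac{c\,e^{-(n+1)J}}{n(1+|u|)}\le f^\rho_{ij}(v|u)\le C\qquad\text{and}\qquad cn^{-2}e^{-(n+2)I^\rho_{ij}(u,v)}\le f^\rho_{ij}(u,v)\le C.
\]
\item[(e)] Let $(H,f)$ be $(I_i,f_i)$, $(I^\rho_{ij},f^\rho_{ij})$ or $(J^\rho_{ij}(\cdot|u),f^\rho_{ij}(\cdot|u))$. For $0\le\theta<1$ and $L\ge0$,
\[
\int1\{H\ge L\}e^{\theta nH}f\le16(1-\theta)^{-2}e^{-(1-\theta)nL/2}.
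\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider $A(t)+xB(t)-\mu_jt=(A(t)-dt)-\beta\mu_it+xB(t)$. It suffices to show that replacing $\rho$ by $\lambda\rho$ turns this function into one that is at least $\lambda$ times the old one. We may restrict to those $t$ where the new function is finite. The replacement multiplies $\beta$ by $\lambda$ and increases $d$. The term $A(t)-dt$ vanishes at $d=0$, and its derivative in $d$ is $\tau_j/(1-\nu d\tau_j)-t\ge\tau_j-t\ge0$. Also, $\tau_j/(1-\nu d\tau_j)$ is nondecreasing in $d$, so the new $q$ is at least $\lambda q$. Finally, $\log(1+\lambda q)\ge\lambda\log(1+q)$.

(b) We have $\sigma_jb=d+\beta x$, so the first claim follows from (\ref{eqReg}). The function $(A+xB)/(\sigma_jb)$ is a convex combination of $A/d$ and, if $\beta>0$, of $B/\beta$. These two functions are analytic and uniformly bounded on a fixed disc about $0$. Their second derivatives at $0$ are at least $(1-\lambda)D\ge c$, by (\ref{eqReg}). So $cb\le A''+xB''\le Cb$ on a fixed interval about $0$. Both bounds on the Legendre transform follow.

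(c) Let $A^*$ be the Legendre transform of $A$. The distribution of $W_0$ is an exponential tilt of that of $\zeta_j$, with a bounded tilting parameter. So $A^*(y)$ and $I_j(v)$ differ by an affine function with bounded coefficients. Since $q\ge-\beta/D$, we have $B\ge-C\beta$. Thus $J\le A^*(y)+C\beta x$, which gives the first claim. If $y\le d$, the supremum defining $A^*(y)$ can be restricted to $t\le0$, where $B\le0$, so $J\ge A^*(y)$. If $d\le y\le\mu_j$, then $I_j(v)\le C$. This gives the second claim.

(d) The upper bounds hold because $W_0$ has a bounded density. Next we show that the distribution of (\ref{eqSum}) is log-concave. In the Poisson case it is the convolution of a Poisson and a binomial distribution. In the other two cases its density at $z$ is proportional to
\[
\frac{\Gamma(n+z)}{z!}\Big(\frac d{1+d}\Big)^z\sum_k\binom zkw_k\qquad\text{or}\qquad z^{n-1}e^{-z/d}\sum_kw_k\frac{z^k}{k!},
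\]
where $w_k=k!\,\Prob(N=k)/(d^k\Gamma(n+k))$ is log-concave. So Walkup's theorem applies.

For $y>0$, tilt this distribution exponentially to have mean $ny$, and let $\tilde f$ be the tilted density. Then $f^\rho_{ij}(v|u)=e^{-nJ}\tilde f(ny)$. By Jensen's inequality, $-\log\tilde f(ny)$ is at most the entropy of $\tilde f$. This is at most $1+\log(1+ny)$, since the geometric and exponential distributions maximize entropy for a given mean. If $y=0$, then $f^\rho_{ij}(v|u)=e^{-nJ}$. By (b), $1+|v|\le C(1+|u|)e^J$, and the first lower bound follows. For the second, multiply by the corresponding bound for $f_i$ and use $1+|u|\le Ce^{I_i(u)}$.

(e) In the two one-dimensional cases, Chernoff's bound gives $\Prob(nH\ge z)\le2e^{-z}$. So $\int e^{\theta'nH}f\le2/(1-\theta')$ for $0\le\theta'<1$. In the joint case, iterated integration gives the square of this bound. Take $\theta'=(1+\theta)/2$.
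\end{proof}

By Lemma \ref{LemRate}(b), there is a constant $c_1>0$ such that, for $\rho\le\lambda\bar\rho_{ij}$,
\begin{equation}
I_i(u)\ge c_1\phi(u),\qquad\text{and}\qquad J^\rho_{ij}(v|u)\ge c_1\phi(v)\ \text{ if }|v|\ge|u|. \label{eqCoer}
\end{equation}

\subsection{Extending a pair of values to all coordinates}

Let $\tilde A_i$ and $\tilde B_i$ be the functions $A$ and $B$ of the pair $(i,i)$ with correlation $\lambda$. The corresponding Markov kernel maps $L_{i,k}$ to $\lambda^kL_{i,k}$. Applying it to the first member of a Lancaster pair therefore gives
\begin{equation}
\Lambda^{\lambda\rho}_{ij}(s,t)=\tilde A_i(s)+\Lambda^\rho_{ij}\big(\tilde B_i(s),t\big). \label{eqNoise}
\end{equation}

\begin{lemma}
\label{LemHelly}Let $\bR$ be admissible and satisfy C2.
\begin{enumerate}
\item[(a)] C2 is preserved when the off-diagonal entries of one row, and of the corresponding column, are multiplied by $\lambda$.
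\item[(b)] If $I^{\rho_{ij}}_{ij}(u_i,u_j)\le L<\infty$, then the remaining coordinates can be given real values such that $I^{\rho_{kl}}_{kl}(u_k,u_l)\le L$ for all $k\ne l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that the row is $k$ in (\ref{eqT}). By Jensen's inequality, the new value of $\Lambda_{ik}(s,w)$ is at least $\Lambda_{ik}(s,\lambda w)+(1-\lambda)\mu_kw$, and similarly for $\Lambda_{jk}$. The linear terms cancel on the right side of (\ref{eqT}), so the old inequality with $\lambda w$ in place of $w$ suffices.

Suppose instead that the row is $i$; the case of $j$ is symmetric. We may assume $\tilde A_i(s)<\infty$. Convexity gives $\tilde A_i(ps)+x\tilde B_i(ps)\le p(\tilde A_i(s)+x\tilde B_i(s))$ for all $x\ge0$. So the new left side is at most $p\tilde A_i(s)+\Lambda_{ij}(p\tilde B_i(s),(1-p)t)$. Now apply the old inequality and (\ref{eqNoise}).

(b) We add one coordinate $l$ at a time. For each coordinate $k$ already chosen, the set $\{z:I^{\rho_{kl}}_{kl}(u_k,z)\le L\}$ is a compact interval containing $\rho_{kl}u_k$. Finitely many intervals have a common point if every two of them meet. Suppose that the interval of $k$ lies strictly to the left of that of $k'$, and take $z$ strictly between them. Let $x,x',y$ be the unstandardized values of $u_k,u_{k'},z$. There are $s,t,w_1,w_2$ with
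\[
sx+w_1y-\Lambda_{kl}(s,w_1)>L\qquad\text{and}\qquad tx'-w_2y-\Lambda_{k'l}(t,-w_2)>L.
\]
The first expression is at most $L$ for some smaller $y$, so $w_1>0$. Likewise $w_2>0$. Add the two inequalities with weights $p=w_2/(w_1+w_2)$ and $1-p$. Then $y$ cancels, and (\ref{eqT}) yields
\[
psx+(1-p)tx'-\Lambda_{kk'}\big(ps,(1-p)t\big)>L.
\]
This contradicts $I^{\rho_{kk'}}_{kk'}(u_k,u_{k'})\le L$.
\end{proof}

For the rest of the proof, $\bR$ satisfies C1 and C2. The symbols $I_{ij}$, $J_{ij}$ and $f_{ij}$ without a superscript refer to the target correlation $\lambda^2\rho_{ij}$. The shrinkage turns Lemma \ref{LemHelly} into strict inequalities: a rare pair of values can be extended so that the other pairs are less rare.

\begin{lemma}
\label{LemGap}There are $\delta\in(0,c_1)$ and $\theta,\epsilon_0\in(0,1)$, depending only on $K$ and $\varepsilon$, for which the following hold. Different letters denote different indices, and $u,u_i,u_j$ lie in the state spaces.
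\begin{enumerate}
\item[(a)] If $J_{ij}(v|u)\le\delta\phi(u)$ and $J_{ik}(w|u)\le\delta\phi(u)$, then $I_{jk}(v,w)\le\theta I_i(u)$.
\item[(b)] Suppose that $J_{ij}(u_j|u_i)$ and $J_{ji}(u_i|u_j)$ are both at least $\delta\phi(u_i,u_j)$. Then there is a cube of side $\epsilon_0\min\{1,|u_i|\vee|u_j|\}$ in the remaining coordinates on which, for all $k,l\notin\{i,j\}$,
\begin{equation}
\begin{gathered}
J_{ik}(u_k|u_i)\le\theta J_{ij}(u_j|u_i),\qquad J_{jk}(u_k|u_j)\le\theta J_{ji}(u_i|u_j),\\
I_{kl}(u_k,u_l)\le\theta I_{ij}(u_i,u_j).
\end{gathered}\label{eqGap}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $z_j=\lambda\rho_{ij}u$ and $z_k=\lambda\rho_{ik}u$. Apply Lemma \ref{LemHelly}(b) to $\bR$ at the values $(\lambda u,z_j)$, with $L=I_i(\lambda u)$. The $k$th coordinate of the extension has conditional rate zero given $\lambda u$, so it equals $z_k$. Hence $I^{\rho_{jk}}_{jk}(z_j,z_k)\le I_i(\lambda u)\le\lambda I_i(u)$. Use (\ref{eqNoise}) in both variables, and split the supremum defining $I_{jk}$ into three. This gives
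\begin{align*}
I_{jk}(v,w)&\le I^{\rho_{jk}}_{jk}(z_j,z_k)+J^\lambda_{jj}(v|z_j)+J^\lambda_{kk}(w|z_k)\\
&\le\lambda I_i(u)+J^\lambda_{jj}(v|z_j)+J^\lambda_{kk}(w|z_k).
\end{align*}
It remains to prove $J^\lambda_{jj}(v|z_j)\le C\delta I_i(u)$ for small $\delta$, with $C$ independent of $\delta$.

The functions $J^\lambda_{jj}(\cdot|z_j)$ and $J_{ij}(\cdot|u)$ have the same zero $\lambda z_j$ and the same $b$ in Lemma \ref{LemRate}. If $|v-\lambda z_j|\le c_0b$, then Lemma \ref{LemRate}(b) gives $J^\lambda_{jj}(v|z_j)\le CJ_{ij}(v|u)$, and (\ref{eqCoer}) finishes this case.

Otherwise the same lemma gives $c\le b+|v|\le C|v-\lambda z_j|\le C\delta\phi(u)$. For small $\delta$ this forces $u>0$, since $u\ge-\ell_i$. By Lemma \ref{LemRate}(c), it is enough to bound $I_j(v)$. If $v\le0$, then $I_j(v)\le J_{ij}(v|u)+C\le C\delta\phi(u)$. If $v>0$, then $v\le C\delta u$. Since $\bar\rho_{ij}\ge c$, convexity gives
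\[
I_j(v)\le C\delta I_j(\bar\rho_{ij}u)\le C\delta I^{\bar\rho_{ij}}_{ij}(u,\bar\rho_{ij}u)=C\delta I_i(u).
\]
We now fix $\delta$ so small that (a) holds for every $\theta\ge(1+\lambda)/2$.

(b) Multiply the off-diagonal entries of rows and columns $i$ and $j$ of $\bR$ by $\lambda$, one index after the other. Apply Lemma \ref{LemHelly} to the resulting matrix with $L=I_{ij}(u_i,u_j)$, which is finite by Lemma \ref{LemRate}(c). We obtain values $z_k$, $k\notin\{i,j\}$, with
\[
J^{\lambda\rho_{ik}}_{ik}(z_k|u_i)\le J_{ij}(u_j|u_i),\qquad J^{\lambda\rho_{jk}}_{jk}(z_k|u_j)\le J_{ji}(u_i|u_j),\qquad I^{\rho_{kl}}_{kl}(z_k,z_l)\le L.
\]
By Lemma \ref{LemRate}(a), the point $(\lambda z_k)$ satisfies the first two inequalities in (\ref{eqGap}) with $\lambda$ in place of $\theta$. That lemma also gives $I^{\lambda\rho}_{kl}(u,\lambda v)\le\lambda I^\rho_{kl}(u,v)+(1-\lambda)I_k(u)$. Using this once in each variable,
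\[
I_{kl}(\lambda z_k,\lambda z_l)\le\lambda L+(1-\lambda)I_l(\lambda z_l)\le\lambda(2-\lambda)L.
\]

Now let $0\le w_k\le\min\{1,|u_i|\vee|u_j|\}$ for all $k\notin\{i,j\}$. At the point $(w_k)$, every left side in (\ref{eqGap}) is at most $C\phi(u_i,u_j)$. This follows from Lemma \ref{LemRate}(b) when $|u_i|\vee|u_j|$ is small, and from Lemma \ref{LemRate}(c) otherwise. By convexity, (\ref{eqGap}) holds at $((1-\epsilon_0)\lambda z_k+\epsilon_0w_k)$ for every $\theta\ge\lambda(2-\lambda)+C\epsilon_0/\delta$. This bound is less than $1$ for small $\epsilon_0$.
\end{proof}

\subsection{Matching the tails exactly}

Call a family of integrable Borel functions $\eta_{ij}(u,v)=\eta_{ji}(v,u)$, $i\ne j$, \emph{consistent} if $\int\eta_{ij}(u,v)\,dv$ does not depend on $j$, for almost every $u$. For a measure $Q$ on the product of the state spaces, $Q_{ij}$ denotes the density of its $(i,j)$ margin. Set $\gamma=\delta(1-\theta)/8$.

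\begin{lemma}
\label{LemTail}Fix $h\in(0,1)$ and let $n$ be large, with $C_0$ allowed to depend on $h$. Let $(\eta_{ij})$ be a consistent family with
\begin{equation}
f_{ij}(u,v)\le\eta_{ij}(u,v)\le3e^{\gamma n\phi(u,v)}f_{ij}(u,v). \label{eqEta}
\end{equation}
Then there is a finite positive measure $Q$ such that, for all $i\ne j$ and almost everywhere, $Q_{ij}=\eta_{ij}$ outside $[-h,h]^2$ and $Q_{ij}\le f_{ij}/2$ on $[-h,h]^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a partition.} Define the neighborhoods of the two regression lines
\[
E_{ij}=\{(u,v):|u|>h,\ J_{ij}(v|u)\le\delta\phi(u)\}\qquad\text{and}\qquad E^*_{ij}=\{(u,v):(v,u)\in E_{ji}\}.
\]
By (\ref{eqCoer}), $|v|<|u|$ on $E_{ij}$. So $[-h,h]^2$, $E_{ij}$ and $E^*_{ij}$ are disjoint. Let $F_{ij}$ be the rest of the state space of the pair. By (\ref{eqCoer}) if $|v|\ge|u|$, and by the definition of $E_{ij}$ otherwise,
\begin{equation}
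J_{ij}(v|u)\ge\delta\phi(u,v)\ge\delta h^2\quad\text{on }F_{ij}\cup E^*_{ij}. \label{eqOff}
\end{equation}

Thus Lemma \ref{LemGap}(b) applies on $F_{ij}$. Enumerate the closed cubes of a grid of mesh $\epsilon_0h/2$ in the other coordinates, and for $(u_i,u_j)\in F_{ij}$ take the first cube on which (\ref{eqGap}) holds. By convexity this is a condition on the vertices, so the choice is Borel measurable. Let $\pi_{ij}(\cdot|u_i,u_j)$ be the uniform distribution on the states in that cube. Each side has reference measure at least $1$ for large $n$, so all marginal densities of $\pi_{ij}$ are at most $1$.

\emph{Step 2: trial measures.} Let $\omega=(\omega_{ij})$ be a family of Borel functions $\omega_{ij}(u,v)=\omega_{ji}(v,u)$ with values in $[0,1/2]$. Put $\xi_{ij}=\eta_{ij}-\omega_{ij}f_{ij}\ge f_{ij}/2$. For $|u|>h$, let
\[
M_{ij}(u)=\int(1_{E_{ij}}\xi_{ij})(u,v)\,dv\qquad\text{and}\qquad M_i(u)=\min_{j\ne i}M_{ij}(u).
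\]
These are finite, and $M_{ij}\ge f_i/4$ for large $n$ by Lemma \ref{LemRate}(e). Define one measure for each unordered pair and one for each index, by the densities
\[
Q^{\{i,j\}}=(1_{F_{ij}}\xi_{ij})(u_i,u_j)\,\pi_{ij}(\cdot|u_i,u_j),\qquad
Q^{\{i\}}=1\{|u_i|>h\}M_i(u_i)\prod_{j\ne i}\frac{(1_{E_{ij}}\xi_{ij})(u_i,u_j)}{M_{ij}(u_i)}.
\]
Let $Q$ be their sum. The measures $Q^{\{i,j\}}$, $Q^{\{i\}}$ and $Q^{\{j\}}$ are meant to fill the $(i,j)$ margin. Write the contribution of all the other measures to that margin as $\Phi_{ij}(\omega)f_{ij}$.

\emph{Step 3: the other contributions are small.} They are of three kinds. Let $i,j,k,l$ be distinct. By (\ref{eqEta}), (\ref{eqGap}) and Lemma \ref{LemRate}(d),
\begin{align*}
\frac{Q^{\{i,j\}}_{ik}(u,z)}{f_{ik}(u,z)}&\le Cn(1+|u|)\int1_{F_{ij}}(u,v)\,e^{\gamma n\phi(u,v)+(n+1)\theta J_{ij}(v|u)}f_{ij}(v|u)\,dv,\\
\frac{Q^{\{i,j\}}_{kl}(z,z')}{f_{kl}(z,z')}&\le Cn^2\iint_{F_{ij}}e^{\gamma n\phi(u,v)+(n+2)\theta I_{ij}(u,v)}f_{ij}(u,v)\,du\,dv.
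\end{align*}
For the third kind, use $M_i/(M_{ij}M_{ik})\le4/f_i$, the bounds of Lemma \ref{LemRate}(d), and Lemma \ref{LemGap}(a):
\[
\frac{Q^{\{i\}}_{jk}(v,w)}{f_{jk}(v,w)}\le Cn^2\int_{|u|>h}e^{2\gamma n\phi(u)+(n+2)\theta I_i(u)}f_i(u)\,du.
\]
Let $H$ be the rate function in any of these three integrals. By (\ref{eqOff}) and (\ref{eqCoer}), we have $H\ge\delta\phi\ge\delta h^2$ and $1+|u|\le Ce^H$ on the region of integration. For large $n$, the choice of $\gamma$ makes each total exponent at most $(1+\theta)nH/2$. Lemma \ref{LemRate}(e) bounds each ratio by $Cn^2e^{-ch^2n}$. There are at most $m^2$ measures, so for large $n$
\begin{equation}
0\le\Phi_{ij}(\omega)\le Cm^2n^2e^{-ch^2n}\le1/200. \label{eqSpill}
\end{equation}

\emph{Step 4: a fixed point.} Suppose that $\omega$ and $\omega'$ are at distance $r\le1/2$ in the supremum norm. The corresponding values of $\xi_{ij}$, $M_{ij}$ and $M_i$ are then within a factor $1+2r$ of each other. Each contribution to $\Phi$ is the integral of a fixed nonnegative function times at most five such quantities or their reciprocals. With (\ref{eqSpill}), this gives
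\[
\|\Phi(\omega)-\Phi(\omega')\|_\infty\le\frac{(1+2r)^5-1}{200}\le\frac{62}{200}\,r.
\]
By the contraction principle there is an $\omega$ with $\Phi(\omega)=\omega$, and we use it from now on. On $[-h,h]^2$ we have $Q_{ij}=\omega_{ij}f_{ij}\le f_{ij}/2$. Outside this square,
\begin{equation}
(\eta_{ij}-Q_{ij})(u,v)=\xi_{ij}(u,v)\big[r_{ij}(u)1_{E_{ij}}(u,v)+r_{ji}(v)1_{E^*_{ij}}(u,v)\big], \label{eqRes}
\end{equation}
where $r_{ij}=1-M_i/M_{ij}\in[0,1]$. In particular $Q_{ij}\le\eta_{ij}$, so $Q$ is finite.

\emph{Step 5: the remainder vanishes.} Let $r_*$ be the largest essential supremum of the functions $r_{ij}$ on $\{|u|>h\}$. For each $i$ and each such $u$, some $k$ has $r_{ik}(u)=0$. The family $(\eta_{ij}-Q_{ij})$ is consistent. So (\ref{eqRes}) gives, for every $j\ne i$ and almost every such $u$,
\[
\tfrac14r_{ij}(u)f_i(u)\le\int(\eta_{ij}-Q_{ij})\,dv=\int(\eta_{ik}-Q_{ik})\,dv\le r_*\int1_{E^*_{ik}}\eta_{ik}\,dv\le r_*\,Ce^{-ch^2n}f_i(u).
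\]
The last step uses (\ref{eqEta}), (\ref{eqOff}) and Lemma \ref{LemRate}(e). For large $n$ we get $r_*\le r_*/2$, so $r_*=0$.
\end{proof}

\subsection{Approximating the center}
\label{SecCenter}

This is the only place where C1 is used. Let $S=1$ in the Poisson case, and otherwise let $nS$ be gamma with shape $n$ and scale $1$. In both cases $\E e^{nSw}=e^{ng(w)}$, where $\operatorname{Re}w<1$ is required in the second. Given $S$, let $(Z_1,\ldots,Z_m)$ be centered Gaussian with covariance matrix $\lambda^2S\bR/n$. Define
\[
\chi_i(t)=\psi_i(t)+Z_ia_i(t)-\tfrac12\lambda^2Sa_i(t)^2 .
\]
Let $T_i=\mathbb R$ for a gamma margin and $T_i=[-\pi,\pi]$ otherwise. A direct calculation for each of the three types gives
\begin{equation}
-2\operatorname{Re}\psi_i(\ii s)=g\big(|a_i(\ii s)|^2\big)\ge c\log(1+s^2)\quad\text{for }s\in T_i, \label{eqMod}
\end{equation}
with $|a_i(\ii s)|<1$ when $\nu=1$. Averaging first over $Z$ and then over $S$, we obtain
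\begin{equation}
\E\,e^{n\chi_i(\ii s)+n\chi_j(\ii t)}=\exp\Big(n\big[\psi_i(\ii s)+\psi_j(\ii t)+g\big(\lambda^2\rho_{ij}a_i(\ii s)a_j(\ii t)\big)\big]\Big). \label{eqMix}
\end{equation}
The necessary integrability is checked in (\ref{eqLp}) below. By (\ref{eqCgf}) and analytic continuation, (\ref{eqMix}) is exactly the characteristic function of the target pair. The function $e^{n\chi_i(\ii s)}$ need not be a characteristic function. However, with high probability its inverse transform is positive near the mean, and this is enough for the next lemma.

\begin{lemma}
\label{LemCenter}There are constants $c_2,C_2>0$ and $h_2\in(0,1)$, depending only on $K$ and $\varepsilon$, such that the following holds for large $n$. There are an event $G_1$ and random probability densities $\hat\kappa_1,\ldots,\hat\kappa_m$, defined on $G_1$, for which the measure $P=\E[1_{G_1}\bigotimes_k\hat\kappa_k]$ satisfies
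\begin{equation}
P_{ij}\le(1+e^{-c_2n})f_{ij}\ \text{ everywhere},\qquad P_{ij}\ge(1-e^{-c_2n})f_{ij}\ \text{ on }[-h_2,h_2]^2. \label{eqCenter}
\end{equation}
Moreover, fix $h\in(0,h_2]$ and allow $C_0$ to depend on $h$. Then there is an event $G_0\subseteq G_1$ with $\Prob(G_0)\ge1/2$ on which
\begin{equation}
\hat\kappa_i(u)\ge cn^{-1/2}e^{-C_2h^2n}\quad\text{for all $i$ and all states $u$ with }|u|\le h. \label{eqFloor}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the inverse transforms.} When $(Z_i,S)=(0,1)$, we have $\chi_i''(0)=(1-\lambda^2)\sigma_i^2$. In that case (\ref{eqMod}) and $g(w)\ge w$ also give $\operatorname{Re}\chi_i(\ii s)\le-c\log(1+s^2)$ on $T_i$. It follows that there is a constant $t_0>0$ such that, if $t$ is real and $|t|,|Z_i|,|S-1|\le t_0$, then
\begin{equation}
c\le\chi_i''(t)\le C\qquad\text{and}\qquad\operatorname{Re}\chi_i(t+\ii s)-\chi_i(t)\le-c\log(1+s^2)\quad\text{for }s\in T_i. \label{eqDecay}
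\end{equation}
Indeed, for small $s$ this follows from the continuity of $\chi_i''$. For the other $s$, note that $a_i$, $a_i'$ and $\psi_i'$ are bounded on a fixed vertical strip about the imaginary axis. So the left side differs from its value at $(t,Z_i,S)=(0,0,1)$ by at most $Ct_0$.

For such $Z_i$ and $S$, with $x=\mu_i+\sigma_iu$, and with $nx\in\mathbb Z$ in the discrete cases, define the real-valued function
\[
\kappa_i(u)=\frac1{2\pi}\int_{T_i}e^{n\chi_i(\ii s)-\ii nsx}ds=\frac{e^{n(\chi_i(t)-tx)}}{2\pi}\int_{T_i}e^{n(\chi_i(t+\ii s)-\chi_i(t)-\ii sx)}ds .
\]
The contour shift is valid for $|t|\le t_0$, by periodicity in the discrete cases and by (\ref{eqDecay}) in the gamma case. Since $\chi_i'(0)=\mu_i+\sigma_iZ_i$, optimizing over $t$ gives
\begin{equation}
|\kappa_i(u)|\le Ce^{-cn\phi(u-Z_i)}. \label{eqKup}
\end{equation}
By Fourier inversion, $\int\kappa_i=1$.

Choose a constant $h_*\le t_0$, less than $1$ and than every $\ell_i$, with the following property: whenever $|u|,|Z_i|,|S-1|\le h_*$, the equation $\chi_i'(t)=x$ has a solution in $[-t_0,t_0]$. At this solution, $tx-\chi_i(t)\le C(u-Z_i)^2$. After $s$ is replaced by $s/\sqrt n$, the last integrand is dominated by $(1+cs^2)^{-1}$. Its difference from $e^{-\chi_i''(t)s^2/2}$ tends to zero on compact sets, uniformly in all parameters. Thus, in this range and for large $n$,
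\begin{equation}
\kappa_i(u)\ge cn^{-1/2}e^{-Cn(u-Z_i)^2}>0. \label{eqKlow}
\end{equation}

\emph{Step 2: discarding unlikely values of $(S,Z)$.} Choose $p>1$ with $\lambda(2p^2-p)=1$. Write $a=a_i(\ii s)$ and $a'=a_j(\ii t)$. The conditional variance of $Z_i\operatorname{Re}a+Z_j\operatorname{Re}a'$ is at most $2\lambda^2S((\operatorname{Re}a)^2+(\operatorname{Re}a')^2)/n$. Therefore
\[
\E\Big[\big|e^{n(Z_ia+Z_ja')-n\lambda^2S(a^2+a'^2)/2}\big|^p\,\Big|\,S\Big]\le e^{n\lambda^2S(2p^2-p)(|a|^2+|a'|^2)/2}=e^{n\lambda S(|a|^2+|a'|^2)/2}.
\]
By the convexity of $g$, the mean of the right side is at most $e^{n\lambda(g(|a|^2)+g(|a'|^2))/2}$. Combining this with (\ref{eqMod}) gives
\begin{equation}
\big\|e^{n\chi_i(\ii s)+n\chi_j(\ii t)}\big\|_{L^p}\le\big[(1+s^2)(1+t^2)\big]^{-cn}\quad\text{on }T_i\times T_j. \label{eqLp}
\end{equation}
Let $G_*=\{|S-1|\le h_*,\ \max_k|Z_k|\le h_*\}$. For any event $G\subseteq G_*$, Fourier inversion of (\ref{eqMix}), H\"older's inequality and (\ref{eqLp}) yield
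\begin{equation}
\sup_{u,v}\big|\E[1_G\kappa_i(u)\kappa_j(v)]-f_{ij}(u,v)\big|\le C\,\Prob(G^c)^{1-1/p}. \label{eqTrunc}
\end{equation}

\emph{Step 3: restriction to a box.} We have $\Prob(G_*^c)\le Cme^{-cn}$. So for $G=G_*$ and large $n$, the bound (\ref{eqTrunc}) is at most $e^{-2c'n}$ for a constant $c'>0$. By Lemma \ref{LemRate}(b) and (d), there is a constant $h_1\in(0,h_*]$ with $f_{ij}\ge e^{-c'n}$ on $[-h_1,h_1]^2$ for large $n$. Let $G_1=G_*\cap\{\max_k|Z_k|\le h_1/2\}$. By the positivity in (\ref{eqKlow}),
\[
\E[1_{G_1}\kappa_i\kappa_j]\le\E[1_{G_*}\kappa_i\kappa_j]\le(1+e^{-c'n})f_{ij}\quad\text{on }[-h_1,h_1]^2.
\]
Now apply (\ref{eqTrunc}) with $G=G_1$. In the same way we get constants $c''>0$ and $h_2\in(0,h_1/2]$ such that $\E[1_{G_1}\kappa_i\kappa_j]\ge(1-e^{-c''n})f_{ij}$ on $[-h_2,h_2]^2$.

On $G_1$, let $\hat\kappa_i$ be the restriction of $\kappa_i$ to $[-h_1,h_1]$, normalized to have mass one. By (\ref{eqKup}), the normalizing constant differs from $1$ by at most $Cne^{-ch_1^2n}$. This proves (\ref{eqCenter}). Finally, (\ref{eqFloor}) follows from (\ref{eqKlow}) on $G_0=G_1\cap\{\max_k|Z_k|\le h\}$, whose complement has probability at most $Cme^{-ch^2n}$.
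\end{proof}

\subsection{Removing the remaining error}

Choose the constants in the following order: first $c_3=\min\{c_2/2,\gamma h_2^2\}$, then $h\in(0,h_2]$ with $2C_2h^2\le c_3/2$, and finally $C_0$. This is possible because $\gamma$, $c_2$, $C_2$ and $h_2$ do not depend on $h$. Put
\[
\epsilon_n=e^{-c_3n}\qquad\text{and}\qquad\eta_{ij}=\frac2{\epsilon_n}\big(f_{ij}-(1-\epsilon_n)P_{ij}\big).
\]
This family is consistent. For large $n$ we have $e^{-c_2n}\le\epsilon_n/2$. So (\ref{eqCenter}) gives $\eta_{ij}\ge f_{ij}$ everywhere and $\eta_{ij}\le3f_{ij}$ on $[-h_2,h_2]^2$. Outside that square, $\eta_{ij}\le2e^{c_3n}f_{ij}\le2e^{\gamma n\phi(u,v)}f_{ij}$. Thus (\ref{eqEta}) holds.

Let $Q$ be the measure given by Lemma \ref{LemTail}, and set
\[
\Delta_{ij}=\frac{\epsilon_n}2(\eta_{ij}-Q_{ij})=f_{ij}-(1-\epsilon_n)P_{ij}-\frac{\epsilon_n}2Q_{ij}.
\]
The family $(\Delta_{ij})$ is consistent and vanishes outside $[-h,h]^2$. On that square it lies between $\epsilon_nf_{ij}/4$ and $3\epsilon_nf_{ij}/2$. Let $\Delta_i$ be its one-dimensional margins and $\Delta_0$ its total mass. Then $\Delta_i\le C\epsilon_n$, and $\Delta_0\ge\epsilon_n/8$ for large $n$. The positive measure $\Pi=\Delta_0\bigotimes_i(\Delta_i/\Delta_0)$ has the same one-dimensional margins. Hence
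\[
w_{ij}(u,v)=\Delta_{ij}(u,v)-\Pi_{ij}(u,v)=\Delta_{ij}(u,v)-\Delta_i(u)\Delta_j(v)/\Delta_0
\]
is supported on $[-h,h]^2$, satisfies $|w_{ij}|\le C\epsilon_n$, and integrates to zero in each variable.

For $i<j$, define the signed measure
\[
W^{ij}=w_{ij}\otimes\E\Big[\bigotimes\nolimits_{k\ne i,j}\hat\kappa_k\,\Big|\,G_0\Big].
\]
Its $(i,j)$ margin is $w_{ij}$. Its other bivariate margins vanish, since they integrate out at least one of the coordinates $i$ and $j$. On $G_0$, the bound (\ref{eqFloor}) and the choice of $h$ give $|w_{ij}|\le Cne^{-c_3n/2}\hat\kappa_i\otimes\hat\kappa_j$. Therefore, for large $n$,
\[
\sum_{i<j}|W^{ij}|\le Cm^2ne^{-c_3n/2}P\le(1-\epsilon_n)P.
\]
It follows that
\[
(1-\epsilon_n)P+\sum_{i<j}W^{ij}+\Pi+\frac{\epsilon_n}2Q
\]
is a positive measure. Its $(i,j)$ margin is $(1-\epsilon_n)P_{ij}+\Delta_{ij}+\epsilon_nQ_{ij}/2=f_{ij}$. So it is a probability distribution that attains $\bR_\varepsilon$ at size $n$. All constants depend only on $K$ and $\varepsilon$, which proves part 2. \qed

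\end{document}
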